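# Short Proofs for Fused Penalized Likelihood with Correlated Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's thesis on recommender systems with correlated ratings has two main theorems: an oracle theorem for regression with a pairwise truncated $L_1$ penalty, and a Hellinger convergence rate for penalized likelihood. We prove the oracle theorem in full, under its original design, separation and tuning conditions. The proof uses one orthogonal projection, one inequality and one second moment, and does not need normal errors.

The rate theorem is false as printed, and we give a counterexample. We prove it, with the same rate and an exponential tail, when the Hellinger loss is computed from the observed ratings and normalized by their number. This uses the Lipschitz, boundedness and growth conditions of the thesis. As in its dimension count, the user clusters are treated as fixed. Both proofs are self-contained.

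## 1 Introduction

A recommender system predicts unobserved ratings from observed ones, and ratings given by the same person are often correlated. Yang [Y] models this dependence with a precision matrix for each user and clusters the parameters with fusion penalties. Two theorems support the method.

The oracle theorem, [Y, Theorem 3.4.1], concerns linear regression with correlated errors and grouped coefficients. It assumes a well-conditioned design, separated groups and suitable tuning. It states that the penalized likelihood has a consistent local maximizer that recovers the groups and has the generalized least squares variance. Together with its companion [Y, Theorem 3.4.2], it yields the conclusion of the thesis that modelling the correlation improves efficiency. We prove both theorems at once and at full strength in Theorem 6. The idea is that a single random number, the error of the unpenalized estimator, controls both the location and the optimality of the oracle estimator.

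The rate theorem, [Y, Theorem 3.3.3], bounds the Hellinger error of the penalized maximum likelihood estimator. We do not prove the printed statement, because it is false (Proposition 5). Its loss includes unobserved ratings, and is averaged over users although its rate counts ratings. We correct these two points and prove the resulting statement directly, on a parameter space of the dimension assumed in [Y] (Theorem 2 and Corollary 3).

Section 2 reviews earlier proofs. Section 3 gives the models and results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Three Kinds of Existing Proofs

Earlier arguments can be classified by how they locate the estimator.

- **Expansion around the true parameter.** The proof of the oracle theorem in [Y] follows Fan and Peng [FP]. It finds a local maximizer inside a small ball and determines the signs of the partial derivatives. It then counts extreme coordinates to show that each group is fused, and solves the reduced score equations. We need none of these four steps.

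- **Verification of the oracle estimator.** One can instead check that the estimator which knows the true structure is a local optimum. This idea appears in Kim, Choi and Oh [KCO] for sparsity and in Shen and Huang [SH] for the present penalty. The proofs closest to ours are those of Ke, Fan and Wu [KFW] and Ma and Huang [MH]; see [YMK] for a recent use. They compare a point with its groupwise average and then compare that average with the oracle. They use an auxiliary shrinking neighborhood and separate tail bounds for the oracle error and the score. We keep the idea of verifying the oracle, but make one comparison and use no concentration inequality. Our comparison is an instance of the exact penalty principle [C, Proposition 2.4.3]. Those papers work under other conditions, and we do not reprove their results.

- **Likelihood ratio bounds.** For the rate, [Y] converts metric entropy to bracketing entropy [O], solves an entropy integral inequality, and invokes a large deviation theorem of Shen [S]. Because the rate contains a logarithm, a single grid and Markov's inequality for the square root of the likelihood ratio suffice. This device is classical, and we claim no novelty for it. See Barron and Cover [BC], Zhang [Z], Brinda and Klusowski [BK], and, for a recent use, Jiang [J, Appendix D.2]. The Lipschitz envelope we use on each cell is also standard [V, Example 19.7].

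No result from these works is used in our proofs.

## 3 Penalized Likelihood via Clustering

### 3.1 Model Specification

There are $n$ users and $m$ items. The rating vectors $r_u\in\mathbb R^m$ are independent, and $r_u$ has density $f(\cdot\mid\theta_u)$ with respect to a probability measure $\nu$. Here
$$\theta_u=(\eta_u,\Omega_u)\in\mathbb R^m\times\mathbb R^{m\times m},\qquad \eta_{uj}=x_u^T\alpha_j+y_j^T\beta_u .$$
The mean of $r_{uj}$ is a function of $\eta_{uj}$, and the covariance of $r_u$ is a function of $\Omega_u$. The feature vectors $x_u,y_j$ have at most $K$ entries, all in $[-\phi,\phi]$.

The vectors $\beta_u$ form $N$ clusters and the vectors $\alpha_j$ form $M$ clusters. The matrices $\Omega_u$ form $\tilde N$ clusters, and each has at most $m\tilde K$ nonzero entries. Let $\xi$ collect the free parameters, so that each entry of $\alpha_j,\beta_u,\Omega_u$ is either zero or a specified coordinate of $\xi$. Then
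$$\dim\xi\le (N+M)K+\tilde Nm\tilde K\le 2d,\qquad d=(N+\tilde Nm)\max(K,\tilde K).$$
This is the dimension count on which the entropy bound in [Y] rests. It treats the cluster and sparsity patterns as fixed; Remark 4 relaxes this.

A fixed set of $T\ge2$ ratings is observed, where $T$ is written $|\Omega|$ in [Y]. We discard users with no observed rating, so $n\le T$. Let $\nu_u$ be the marginal of $\nu$ on the coordinates observed for user $u$. Let $q_u(\xi)$ be the square root of the density of those ratings with respect to $\nu_u$. For a penalty $D\ge0$ and constants $\lambda\ge0$ and $k>0$, put
$$L(\xi)=-2\sum_u\log q_u(\xi)+\lambda D(\xi),\qquad S(k)=\{\xi:\|\xi\|_\infty\le\phi,\ D(\xi)\le k^2\}.$$
The true parameter $\xi_0$ lies in $S(k)$, and $\hat\xi$ is any minimizer of $L$ over $S(k)$. The growth conditions in [Y], stated before its (3.33) and in its Remark 3.3.4, imply
$$k=O(d),\qquad d/T\to0. \tag{3.1}$$

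### 3.2 Theoretical Results

We use [Y, Assumption 3.3.1]. Its expectation is taken under $\nu$, which is how it is applied there.

**Assumption 1.** There are a function $G\ge0$ and a constant $\bar G>0$ with $\int G^2\,d\nu\le\bar G^2$ such that, for all $\theta,\theta'$ arising from $S(k)$,
$$|f^{1/2}(r\mid\theta)-f^{1/2}(r\mid\theta')|\le G(r)\,\|\theta-\theta'\|_2 .$$

Consider the two losses
$$h^2(\xi)=\frac1n\sum_u\int\big(f^{1/2}(r\mid\theta_u)-f^{1/2}(r\mid\theta_{u0})\big)^2d\nu,\qquad H^2(\xi)=\frac1T\sum_u\int\big(q_u(\xi)-q_u(\xi_0)\big)^2d\nu_u .$$
The claim of [Y, Theorem 3.3.3] is that, for some constants $c,\kappa>0$ and for $\lambda<\epsilon_T^2/(2k)$,
$$P\big(h(\hat\xi)\ge\epsilon_T\big)\le7e^{-cT\epsilon_T^2},\qquad \epsilon_T^2=\kappa\,\frac dT\log\frac{T\sqrt{\max(n,m)}}{\sqrt{nd}}. \tag{3.2}$$

We prove a finite-sample bound for $H$. It also covers approximate minimizers, and so gives the corresponding form of [Y, Theorem 3.3.6]. Write $P^*$ for outer probability, and set
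$$B=(2\phi+1)\bar G,\qquad C=56+48\log(1+2\phi B).$$

**Theorem 2.** *In the model of Section 3.1, suppose Assumption 1 holds. Let $\epsilon>0$ satisfy $T\epsilon^2\ge Cd\log T$ and $\lambda k^2\le T\epsilon^2/2$. Then*
$$P^*\Big(\text{some }\xi\in S(k)\text{ has }H(\xi)\ge\epsilon\text{ and }L(\xi)\le L(\xi_0)+\tfrac14T\epsilon^2\Big)\le e^{-T\epsilon^2/16}.$$
*In particular, $P^*(H(\hat\xi)\ge\epsilon)\le e^{-T\epsilon^2/16}$.*

Let $\tilde\epsilon_T$ be $\epsilon_T$ with $\sqrt{nd}$ replaced by $\sqrt{nmd}$. This is the rate in [Y, Remark 3.3.5].

**Corollary 3.** *In the model of Section 3.1, under Assumption 1 and (3.1), the following hold for all large $T$.*

1. *If $\kappa\ge2C$ and $\lambda<\epsilon_T^2/(2k)$, then $P^*(H(\hat\xi)\ge\epsilon_T)\le e^{-T\epsilon_T^2/16}$.*
2. *If all ratings are observed, $\kappa\ge4C$ and $\lambda<\tilde\epsilon_T^2/(2k)$, then $P^*(h(\hat\xi)/\sqrt m\ge\tilde\epsilon_T)\le e^{-T\tilde\epsilon_T^2/16}$.*
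3. *If all ratings are observed, $m$ is fixed, $\kappa\ge2Cm$ and $\lambda<\epsilon_T^2/(2k)$, then (3.2) holds with $c=1/(16m)$.*

**Remark 4.** Suppose the estimator searches over $Q$ patterns, each satisfying Assumption 1. This multiplies the number of cells in the proof by $Q$, so it suffices to add $16\log Q$ to the lower bound on $T\epsilon^2$. When $d\le T$, unknown item clusters and matrix supports give $Q\le m^m(m^2+1)^{\tilde Nm\tilde K}\le T^{3d}$, which only replaces $C$ by $C+48$. Unknown user clusters add $16n\log(N\tilde N)$, which need not be of order $d\log T$.

The loss $H$ differs from $h$ in its normalization and in omitting unobserved ratings. The two designs below show that each change is needed.

**Proposition 5.** *Consider either of the following designs, with $n\ge2$.*

*(a) $m=n$, and all ratings are observed.*

*(b) $m=2$, item 1 is observed for every user, and item 2 for one user only.*

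*There is a model of Section 3.1 satisfying Assumption 1 and (3.1), with $\phi=\bar G=N=M=\tilde N=K=\tilde K=1$, in which every estimator $\hat\xi$ with values in $S(k)$ has*
$$\sup_{\xi_0\in S(k)}E\,h^2(\hat\xi)\ge\frac1{1536}.$$
*Hence (3.2) fails for every choice of $c,\kappa>0$ independent of $n$.*

### 3.3 Efficiency Gain from the Precision Matrix

As in [Y], this part is stated for a general linear model, and its notation is separate from that above. Let
$$Y=X\beta_0+\varepsilon,\qquad E\varepsilon=0,\qquad \operatorname{cov}(\varepsilon)=\Omega^{-1},$$
where $X$ is a fixed $n\times p$ matrix and $\Omega$ is known and positive definite. All quantities may depend on $n$. The thesis also assumes normal errors, which we do not need.

The vector $\beta_0$ takes $s$ distinct values, listed in its first $s$ coordinates, which we denote by $\gamma_0$. Define $t(j)\le s$ by $\beta_{0j}=\beta_{0t(j)}$. Let $Z$ be the $n\times s$ matrix whose $i$th column is the sum of the columns $j$ of $X$ with $t(j)=i$. For $\lambda,\tau>0$, the penalized log-likelihood is
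$$L_W(\beta)=-\frac12(Y-X\beta)^TW(Y-X\beta)-n\lambda\sum_{j<k}\min\Big(\frac{|\beta_j-\beta_k|}{\tau},1\Big).$$
The choice $W=\Omega$ uses the correlation, and $W=I$ ignores it. The oracle estimator $\hat\beta^W$ is defined by
$$\hat\gamma^W=(Z^TWZ)^{-1}Z^TWY,\qquad \hat\beta^W_j=\hat\gamma^W_{t(j)}.$$

The conditions are those of [Y], except that $p/n\to0$ is not needed.

- **(A)** The eigenvalues of $X^TX/n$, $X^T\Omega X/n$ and $X^T\Omega^{-1}X/n$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
- **(B)** $\liminf_n\tau^{-1}\min\{|\beta_{0j}-\beta_{0k}|:t(j)\ne t(k)\}>1$, where an empty minimum is $\infty$.
- **(C)** $\tau\sqrt{n/p}\to\infty$ and $(\lambda/\tau)\sqrt{n/p}\to\infty$.

**Theorem 6.** *Assume (A)–(C), and let $W=\Omega$ or $W=I$.*

1. *We have $\|\hat\beta^W-\beta_0\|_2=O_p(\sqrt{p/n})$. With probability tending to 1, $\hat\beta^W$ is a strict local maximizer of $L_W$.*
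2. *Any sequence $\check\beta$ of local maximizers with $\|\check\beta-\beta_0\|_2=O_p(\sqrt{p/n})$ equals $\hat\beta^W$ with probability tending to 1. On that event, $\check\beta_j=\check\beta_{t(j)}$ for all $j$.*
3. *For every $n$, the vector $\hat\gamma^W$ is unbiased for $\gamma_0$, and*
$$\operatorname{cov}(\hat\gamma^\Omega)=(Z^T\Omega Z)^{-1},\qquad \operatorname{cov}(\hat\gamma^I)=(Z^TZ)^{-1}Z^T\Omega^{-1}Z(Z^TZ)^{-1}.$$

The two choices of $W$ give [Y, Theorems 3.4.1 and 3.4.2]. There the moment identities are said to hold with probability tending to 1. Parts 2 and 3 give the precise meaning, which is also what the proof in [Y] derives: with probability tending to 1, the local maximizer coincides with a statistic having exactly these moments. In the same sense, the next result gives [Y, Corollaries 3.4.3 and 3.4.4].

**Corollary 7.** *Under (A), $\operatorname{var}(x^T\hat\beta^\Omega)\le\operatorname{var}(x^T\hat\beta^I)$ for every $x\in\mathbb R^p$. If $y=x^T\beta_0+e$, where $e$ has mean zero and finite variance and is uncorrelated with $Y$, then*
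$$E(y-x^T\hat\beta^\Omega)^2\le E(y-x^T\hat\beta^I)^2 .$$

## 4 Conclusion and Discussion

Near the true coefficients, the truncated penalty is a constant plus a seminorm that vanishes exactly on the vectors constant within groups. The oracle estimator is an orthogonal projection onto those vectors. Pythagoras' theorem therefore bounds its error and its residual together, and one inequality gives the oracle theorem.

For the rate theorem, one grid replaces the empirical process theory, but the loss must be corrected. Proposition 5(b) shows that a guarantee for unobserved ratings needs a further assumption, for example on which ratings are observed. We do not obtain the printed rate for unknown user clusters in general.

## Appendix A: Proofs

### A.1 Technical details for section 3.2

**Proof of Theorem 2.** Cut the cube $\|\xi\|_\infty\le\phi$ into at most $(1+2\phi BT)^{2d}$ cells of side at most $1/(BT)$. Since $mK\le d$, two points $\xi,\zeta\in S(k)$ in the same cell satisfy
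$$\|\theta_u(\xi)-\theta_u(\zeta)\|_2\le\frac{2K\phi\sqrt m+m}{BT}\le\frac d{\bar GT}=:a .$$
Now $q_u(\xi)$ is the $L^2$ norm of $f^{1/2}(\cdot\mid\theta_u(\xi))$ under $\nu$ conditioned on the observed coordinates. Let $G_u$ be the same conditional norm of $G$. Assumption 1 and the triangle inequality give
$$q_u(\xi)\le q_u(\zeta)+aG_u,\qquad \int G_u^2\,d\nu_u\le\bar G^2 .$$

In each cell that meets $\{\xi\in S(k):H(\xi)\ge\epsilon\}$, fix a point $\zeta$ of that set. Since $q_u(\xi_0)>0$ almost surely, we may put
$$\Lambda_\zeta=\prod_u\frac{q_u(\zeta)+aG_u}{q_u(\xi_0)} .$$
By independence, Cauchy–Schwarz, $1+x\le e^x$ and $n\le T$,
$$E\Lambda_\zeta=\prod_u\int\big(q_u(\zeta)+aG_u\big)q_u(\xi_0)\,d\nu_u\le\prod_u\Big(1-\frac12\int\big(q_u(\zeta)-q_u(\xi_0)\big)^2d\nu_u+\frac dT\Big)\le e^{d-T\epsilon^2/2}.$$

Suppose $\xi$ is as in the event of the theorem, and let $\zeta$ be the point fixed in its cell. Since $D(\xi)\ge0$ and $D(\xi_0)\le k^2$,
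$$\Lambda_\zeta\ge\prod_u\frac{q_u(\xi)}{q_u(\xi_0)}\ge e^{-\lambda k^2/2-T\epsilon^2/8}\ge e^{-3T\epsilon^2/8}.$$
By Markov's inequality and a union bound, the event has outer probability at most $(1+2\phi BT)^{2d}e^{d-T\epsilon^2/8}$. Finally, $\log T\ge2/3$ gives
$$d+2d\log(1+2\phi BT)\le\Big(\frac72+3\log(1+2\phi B)\Big)d\log T=\frac{Cd\log T}{16}\le\frac{T\epsilon^2}{16}.\qquad\square$$

**Proof of Corollary 3.** By (3.1), eventually $d\le T$ and $k\le T$. Then $\lambda<\epsilon^2/(2k)$ implies $\lambda k^2\le T\epsilon^2/2$. The argument of the logarithm in $\epsilon_T^2$ is at least $T/\sqrt d\ge T^{1/2}$, so Theorem 2 gives part 1.

If all ratings are observed, then $T=nm$ and $H=h/\sqrt m$. The argument of the logarithm in $\tilde\epsilon_T^2$ is $\sqrt{T\max(n,m)/d}\ge T^{1/4}$, which gives part 2. For part 3, apply Theorem 2 with $\epsilon=\epsilon_T/\sqrt m$, noting that eventually $km\le T$. $\square$

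**Proof of Proposition 5.** Let $\nu$ be uniform on the $4m$ vectors $3\cdot\mathbf 1+ae_j$, where $a\in\{\pm1,\pm2\}$ and $e_j$ is the $j$th unit vector. Thus a user gives three stars to every item but one. With $\omega_j\in[-1,1]$ the $j$th diagonal entry of $\Omega_u$, set
$$f(3\cdot\mathbf 1+ae_j\mid\theta_u)=\begin{cases}1+\omega_j/2,&|a|=1,\\ 1-\omega_j/2,&|a|=2.\end{cases}$$
The exceptional item is uniformly distributed. Each rating has the constant mean 3, and the covariance is $\operatorname{diag}\big((5/2-3\omega_j/4)/m\big)$, a function of $\Omega_u$. For $x,y\in[1/2,3/2]$,
$$\frac{|x-y|}{\sqrt6}\le|\sqrt x-\sqrt y|\le|x-y|,$$
so Assumption 1 holds with $G=1$.

Take one cluster of each kind, with a common diagonal matrix $\Omega_u=\operatorname{diag}(\omega)$. The fusion and off-diagonal penalties of [Y] then vanish. Take $k=\sqrt m$, the order prescribed in [Y]. We have $(d,T)=(n+1,n^2)$ in design (a) and $(d,T)=(3,n+1)$ in design (b), so (3.1) holds. For estimates $\hat\omega_{uj}\in[-1,1]$, which may even vary with the user, the lower bound above gives
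$$h^2(\hat\xi)\ge\frac1{24nm}\sum_{u,j}(\hat\omega_{uj}-\omega_j)^2 .$$

Draw the true $\omega_j$ independently and uniformly from $\{1/2,1\}$. Call item $j$ *silent* if all its observed ratings equal 3. For such data the likelihood does not involve $\omega_j$, so the posterior variance of $\omega_j$ equals its prior variance $1/16$. Hence
$$E(\hat\omega_{uj}-\omega_j)^2\ge P(j\text{ is silent})/16 .$$
In design (a), each item is silent with probability $(1-1/n)^n\ge1/4$. In design (b), item 2 is silent with probability $1/2$. In both, the expected fraction of silent items is at least $1/4$. The prior average of $Eh^2(\hat\xi)$ is therefore at least $1/(24\cdot16\cdot4)=1/1536$.

In both designs $\epsilon_T\to0$ and $T\epsilon_T^2\to\infty$. As $h^2\le2$, the bound (3.2) would give $Eh^2(\hat\xi)\le\epsilon_T^2+14e^{-cT\epsilon_T^2}\to0$, a contradiction. $\square$

### A.2 Technical details for section 3.3

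**Proof of Theorem 6.** Write $\hat\beta=\hat\beta^W$. By (A), the matrices $A=X^TWX/n$ and $\Gamma=X^TW\Omega^{-1}WX/n$ have eigenvalues in $[c_1,c_2]$. Equip $\mathbb R^p$ with the inner product $\langle v,w\rangle_A=v^TAw$. Let $b=A^{-1}X^TWY/n$ be the unpenalized estimator, and put $R=\|b-\beta_0\|_A$. Then
$$ER^2=\frac{\operatorname{tr}(A^{-1}\Gamma)}n\le\frac{c_2\,p}{c_1\,n}. \tag{A.1}$$

Up to a term free of $\beta$, the quantity $(Y-X\beta)^TW(Y-X\beta)$ equals $n\|\beta-b\|_A^2$. So $\hat\beta$ is the orthogonal projection of $b$ onto $V=\{v:v_j=v_{t(j)}\text{ for all }j\}$. Since $\beta_0\in V$,
$$\|\hat\beta-\beta_0\|_A^2+\|b-\hat\beta\|_A^2=R^2. \tag{A.2}$$
In particular, $\|\hat\beta-\beta_0\|_2\le R/\sqrt{c_1}=O_p(\sqrt{p/n})$.

By (B), there is a fixed $\delta\in(0,1/2]$ such that, for large $n$, distinct values of $\beta_0$ are at least $(1+2\delta)\tau$ apart. On the open cube $U=\{\beta:\|\beta-\beta_0\|_\infty<\delta\tau\}$, differences between groups exceed $\tau$ and differences within groups are below $\tau$. Thus on $U$, the function $-L_W/n$ differs by a constant from the convex function
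$$F(\beta)=\frac12\|\beta-b\|_A^2+\frac\lambda\tau J(\beta),\qquad J(\beta)=\sum_{j<k,\ t(j)=t(k)}|\beta_j-\beta_k| .$$

For $v\in\mathbb R^p$, define $\bar v\in V$ by $\bar v_j=v_{t(j)}$. Then
$$\|v-\bar v\|_2\le\sum_{j>s}|v_j-v_{t(j)}|\le J(v)=J(\hat\beta+v).$$
Since $b-\hat\beta$ is orthogonal to $\bar v$ and has norm at most $R$ by (A.2),
$$\begin{aligned}F(\hat\beta+v)-F(\hat\beta)&=\frac12\|v\|_A^2-\langle b-\hat\beta,\,v-\bar v\rangle_A+\frac\lambda\tau J(v)\\&\ge\frac12\|v\|_A^2+\Big(\frac\lambda\tau-\sqrt{c_2}\,R\Big)J(v).\end{aligned} \tag{A.3}$$

By (A.1), (C) and Markov's inequality, with probability tending to 1 we have both $R<\sqrt{c_1}\,\delta\tau$ and $\sqrt{c_2}\,R\le\lambda/\tau$. On this event $\hat\beta\in U$, and (A.3) makes $\hat\beta$ the unique minimizer of $F$. Every local minimizer of a convex function is global. Hence $\hat\beta$ is a strict local maximizer of $L_W$, and the only local maximizer in $U$. This proves part 1. It also proves part 2, because (C) places $\check\beta$ in $U$ with probability tending to 1.

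Finally, $X\beta_0=Z\gamma_0$ gives
$$\hat\gamma^W-\gamma_0=(Z^TWZ)^{-1}Z^TW\varepsilon, \tag{A.4}$$
and part 3 follows by taking the mean and covariance. $\square$

**Proof of Corollary 7.** This is the usual Gauss–Markov calculation. By (A.4),
$$\operatorname{cov}(\hat\gamma^I,\hat\gamma^\Omega)=(Z^T\Omega Z)^{-1}=\operatorname{cov}(\hat\gamma^\Omega).$$
Hence $\operatorname{cov}(\hat\gamma^I)-\operatorname{cov}(\hat\gamma^\Omega)=\operatorname{cov}(\hat\gamma^I-\hat\gamma^\Omega)$ is positive semidefinite. The variance comparison follows because $x^T\hat\beta^W=z^T\hat\gamma^W$ with $z_i=\sum_{t(j)=i}x_j$. By unbiasedness,
$$E(y-x^T\hat\beta^W)^2=\operatorname{var}(e)+\operatorname{var}(x^T\hat\beta^W),$$
which gives the comparison of prediction errors. $\square$
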